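# Diffusion Transformers Capture Long-Range Dependencies: Nearly Minimax Rates for Gaussian Process Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion transformers generate long sequences whose frames depend on each other in space and time. For Gaussian process data with $N$ frames of dimension $d$, Fu, Dou, Guo, Wang and Chen bounded the total variation error from $n$ training sequences by $\tilde O(\sqrt{\ell^{1/\nu}\kappa^2Nd^3/n})$. Their covariance is separable and decays rapidly, $\ell$ and $\nu$ describe the decay, and $\kappa$ is a condition number. We improve this bound to $\tilde O(d/\sqrt n)$, which is minimax optimal up to logarithms. We also remove the decay, separability and conditioning requirements. If the covariance between the past and the future of a stationary sequence has numerical rank $m$, a transformer of logarithmic depth trained by denoising score matching has error $\tilde O(\sqrt{d(d+m)/n})$. We prove a matching lower bound. The main tool is a new score approximation that replaces unrolled gradient descent by four structured convolutions.

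## 1 Introduction

Diffusion models generate data by removing noise with a learned score function. For videos and other sequences, the score network is often a transformer [20], because attention can connect distant frames.

Fu et al. [6] gave the first statistical theory of this practice. They consider Gaussian sequences with covariance $\Gamma\otimes\Sigma$, where

$$\Gamma_{ij}=\exp(-\|e_i-e_j\|^\nu/\ell),\qquad \|e_i-e_j\|=f(|i-j|)\ge c|i-j|,\qquad \nu\in[1,2].\tag{1}$$

Here $e_i\in\mathbb R^{d_e}$ are time embeddings and $f$ is increasing. For bandwidth $\ell\le c^\nu$, their main theorem bounds the expected total variation error by

$$\tilde O\Big(\sqrt{\ell^{1/\nu}\kappa_{t_0}^2Nd^3/n}\Big),\tag{2}$$

where $\kappa_{t_0}$ is a condition number at the early-stopping time $t_0$.

This guarantee needs more training sequences than there are frames. The condition $\ell\le c^\nu$ also forces the correlation of adjacent frames to be at most $1/e$. Their construction truncates distant correlations and unrolls gradient descent, and both steps become expensive as $\ell$ grows. We therefore ask:

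> *Are long sequences and long-range dependencies costly for diffusion transformers? Which feature of the dependencies determines the sample complexity?*

The relevant feature turns out to be the numerical rank $m$ of the covariance between past and future. We call it the *memory rank*.

**Contributions.**

- We approximate the score of every stationary Gaussian sequence of memory rank $m$ by a transformer with logarithmic depth, $O(1)$ heads and $\tilde O(d(d+m))$ nonzero weights (Theorem 1). The covariance may be nonseparable, singular or nondecaying.
- We show that the empirical risk minimizer has error $\tilde O(\sqrt{d(d+m)/n})$, plus a misspecification term for non-Gaussian or nonstationary data (Theorem 2). No estimator does better, up to logarithms (Theorem 3).
- Under the data assumptions of [6], we improve (2) to $\tilde O(d/\sqrt n)$, measured against the data distribution itself (Proposition 2). For fixed $d_e$, this rate extends to every bandwidth and to power-law kernels, with the early-stopped target used in [6] (Corollary 1).

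**Related Works.** The closest work is [6], whose training objective and architecture we follow. Ye and Chen [26] extend it to imputation, with a bound that is still polynomial in the sequence length and in condition numbers. Cao et al. [2] obtain nonparametric rates for sequential diffusion models by truncating a decaying history. Kumar et al. [16] prove nearly dimension-free score matching bounds under Lipschitz and hypercontractivity assumptions, and their bounds scale with the constants in those assumptions. In system identification, Lee [18] obtains rates governed by the order of a system rather than its memory length.

Our statistical argument combines two known ideas. The denoising loss is a variational bound on the negative log-likelihood [13, 23], and likelihood methods admit Hellinger bounds through exponential moments [27]. Chewi et al. [3] use the likelihood connection to prove asymptotic efficiency. Shekhtman et al. [22] use Hellinger bounds for maximum likelihood from many trajectories.

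Our construction draws on the Gohberg–Heinig inversion formula [7] and its displacement form [14], Hankel-based realization [17], approximate diagonalization [1, 4], and recursive doubling [15]. Exponential filters are familiar from diagonal state-space models [9], where approximate diagonalization has also been used [25]. Logarithmic-depth simulation of recurrences by transformers appears in [19]. Our dyadic low-rank decomposition follows fast multipole and hierarchical matrix methods [8, 10].

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Fix $t_0\in(0,1]$ and set

$$\Xi\ge\max\{10,\,n,\,Nd,\,1/t_0\},\qquad \Lambda=\log\Xi,\qquad T=4\Lambda,\qquad \eta=\Xi^{-60}.$$

The constant $C$ and the constants in $O(\cdot)$ and $\lesssim$ depend only on the constants in the stated assumptions. The notation $\tilde O$ also hides powers of $\Lambda$.

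## 2 Stationary Gaussian Process and Diffusion Transformer

**Sequential Data.** We observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X_0=(x_1,\dots,x_N)\in\mathbb R^{Nd}$ with law $P_0$. Throughout, we assume

$$\mathbb E\|X_0\|^4\le\Xi^4.\tag{3}$$

A stationary covariance is a positive semidefinite block Toeplitz matrix $K=[K_{i-j}]$ with $d\times d$ blocks.

**Definition 1 (Memory Rank).** For $1\le w<N$, let $H_w=[K_{i-j}]_{i>w,\,j\le w}$. The memory rank of $K$ is the least $m$ such that every $H_w$ is within $\eta$, in operator norm, of a matrix of rank at most $m$.

**Diffusion Processes.** The forward process is $dX_t=-\frac12X_t\,dt+dW_t$. It has law $P_t$ and score $s^*(\cdot,t)=\nabla\log p_t$. Put $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. The denoising loss of a network $s$ is

$$h(s;x)=\int_{t_0}^T\mathbb E\Big[\big\|s(X_t,t)-\sigma_t^{-2}(\alpha_tx-X_t)\big\|^2\,\Big|\,X_0=x\Big]dt.$$

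Let $\hat s$ be a measurable minimizer of $\sum_jh(s;X^{(j)})$ over the network class. The backward process driven by $s$ is

$$dY_r=\big[\tfrac12Y_r+s(Y_r,T-r)\big]dr+d\overline W_r,\qquad 0\le r\le T-t_0.\tag{4}$$

The generated distribution $\hat P$ is its terminal law when $s=\hat s$ and $Y_0\sim\mathsf N(0,I)$.

**Transformer Architecture.** On input $(v,t)$, token $i$ is $y_i=(v_i,1,i,e_i,\alpha_t,\sigma_t^2,0)\in\mathbb R^D$, where $d_e=O(d)$ and $\|e_i\|\le\Xi$. Each block applies the following two maps to the token matrix $\mathbf Y$:

$$\mathrm{Attn}(\mathbf Y)=\mathbf Y+\sum_{j=1}^MW_V^j\mathbf Y\,\phi\big((W_Q^j\mathbf Y)^\top W_K^j\mathbf Y\big),$$

$$\mathrm{FFN}(\mathbf Y)=\mathbf Y+W_1\mathrm{ReLU}(W_2\mathbf Y+b_2\mathbf 1^\top)+b_1\mathbf 1^\top.$$

All weight matrices are $D\times D$, and $\phi(x)=\min\{\mathrm{ReLU}(x),B\}$ acts entrywise. The output stacks the first $d$ coordinates of all tokens and projects the result onto the ball of radius $R$.

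The class $\mathcal T(D,L,M,B,R,S)$ consists of such networks with $L$ blocks, weights and biases of Frobenius norm at most $B$, and at most $S$ nonzero parameters. The *dense* class omits the last constraint.

There are three differences from the ReLU class of [6]:

- We append the index $i$, as [6] does in its softmax construction.
- We allow a sparsity constraint. We also give bounds without it.
- We cap attention entries at $B$. The cap is used only for covering numbers, and Proposition 2 removes it in the regime treated by [6].

An arbitrary mean has $Nd$ free parameters. Like [6], we assume that it has a small representation.

**Assumption 1.** A stack of $O(1)$ uncapped blocks, with $O(1)$ heads, width $O(d)$ and weights bounded by $\Xi^{O(1)}$, computes the frame means $\mu_i$ from the tokens $(1,i,e_i,0)$.

For $0\le m<Nd$, let $\mathcal G_m$ be the set of laws $\mathsf N(\mu,K)$ that satisfy (3) and Assumption 1, with $K$ stationary of memory rank at most $m$.

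## 3 Represent Score Function by Four Convolutions

Running the forward process from $Q=\mathsf N(\mu,K)$ gives a law $Q_t$ with score

$$\nabla\log q_t(v)=-\Phi(\sigma_t^2)^{-1}(v-\alpha_t\mu),\qquad \Phi(u)=(1-u)K+uI.$$

The matrix $\Phi(u)$ is block Toeplitz, and its memory rank is at most that of $K$. We use these two facts to represent its inverse without iteration. Appendix A contains the proofs for this section.

### 3.1 Two Filters Determine the Inverse Covariance

Let $Z$ delay a sequence by one frame, inserting a zero. A *filter* is a block column $A=(A_0;\dots;A_{N-1})\in\mathbb R^{Nd\times d}$. It defines the convolution

$$\mathcal C(A)=[A,ZA,\dots,Z^{N-1}A].$$

A *window* of length $w$ is a stack of $w$ consecutive blocks of $A$. We say that a matrix is within $\zeta$ of a subspace if a perturbation of norm at most $\zeta$ puts all its columns in that subspace.

**Lemma 1 (Filters Inherit Low Rank).** Let $\Phi\succeq\Xi^{-2}I$ be symmetric block Toeplitz with memory rank at most $m$. There are filters $A,A'$ of norm at most $\Xi$ such that

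$$\Phi^{-1}=\mathcal C(A)\mathcal C(A)^\top-Z\,\mathcal C(A')\mathcal C(A')^\top Z^\top.\tag{5}$$

For each $w<N$, all length-$w$ windows of $A$ are within $2\eta\Xi^3$ of one subspace of dimension at most $m'=d+2m$. The same holds for $A'$.

Identity (5) is a form of the Gohberg–Heinig formula. The statement about windows is what lets us compress it.

### 3.2 The Filters Are Piecewise Sums of Exponentials

**Lemma 2 (Exponential Representation).** There is a partition of the lags $\{0,\dots,N-1\}$ into at most 11 intervals, each with a designated endpoint, that depends only on $N$ and has the following property.

For either filter $A$ of Lemma 1, there is a filter $\tilde A$ with $\max_k\|\tilde A_k-A_k\|\le\Xi^{-26}$. On each interval, the block of $\tilde A$ at distance $k$ from the designated endpoint is

$$\mathrm{Re}\big(F\,\mathrm{diag}(z)^k\,G\big),\qquad F\in\mathbb C^{d\times m'},\quad z\in\mathbb C^{m'},\quad G\in\mathbb C^{m'\times d}.$$

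Here $F,z,G$ depend on the interval. The norms of $F$, $G$ and $\mathrm{diag}(z)^k$, for $k$ up to the interval's length, are at most $\Xi^{O(1)}$.

Thus $O(d(d+m))$ numbers describe the inverse covariance at one noise level, including its boundary effects.

### 3.3 Bounding the Memory Rank

**Proposition 1 (Long Memory Can Have Low Rank).** Let $K$ be a stationary covariance with $\|K\|\le\Xi^2$ and memory rank $m$.

(a) If $K_k=FW^{k-1}G$ for all $k\ge1$, with $W\in\mathbb R^{m_0\times m_0}$, then $m\le m_0$.

(b) Let $K=\Gamma\otimes\Sigma$ with $\Gamma_{ij}=g(\|e_i-e_j\|^2)$ and $g(0)=1$. Suppose $\|e_i-e_j\|=f(|i-j|)$ with $f$ increasing and $f(1)>0$. If $g$ extends analytically to $\{\mathrm{Re}\,x>0\}$ with $|g|\le1$, then $m\le d\,(C\Lambda)^{d_e+1}$.

(c) For $K=\Gamma\otimes\Sigma$ with $\Gamma$ as in (1), also $m\le d\,\lceil(C\ell\Lambda)^{1/\nu}/c\rceil$.

Part (a) covers stationary linear state-space models, however slowly they mix.

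Part (b) covers every mixture $g(x)=\int e^{-\tau x}\pi(d\tau)$ with $\pi$ a probability measure on $[0,\infty)$. Examples are (1) at every bandwidth, Matérn kernels, and $g(x)=(1+x)^{-\beta}$ for arbitrarily small $\beta>0$. The sinusoidal embedding in [6] has $d_e=2$.

## 4 Approximation Theory with Logarithmic Depth

**Theorem 1 (Score Approximation without Decay).** For each $m$, there is a class $\mathcal T(D,L,M,B,R,S)$ with

$$D=O((d+m)\Lambda^2),\qquad L=O(\Lambda),\qquad M=O(1),$$

$$B=\Xi^{O(1)},\qquad R=\Xi^8,\qquad S=O(d(d+m)\Lambda^3),$$

such that the following holds. For every $Q\in\mathcal G_m$, some $\tilde s$ in the class satisfies

$$\mathbb E_{v\sim P_t}\|\tilde s(v,t)-\nabla\log q_t(v)\|^2\le\Xi^{-2}$$

for all $t\in[t_0,T]$ and all $P_0$ obeying (3). The attention entries of $\tilde s$ never reach the cap.

Appendix B gives the proof. For comparison, the network of [6] has depth $O(\kappa_{t_0}\Lambda^2)$ and $O((\ell\Lambda)^{1/\nu})$ heads.

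**The Role of Self-Attention.** Four heads implement one shift of the sequence. Shifts of doubling length assemble each exponential filter in $O(\log N)$ layers. We run (5) in parallel at $O(\Lambda^2)$ noise levels and interpolate between them. No correlation is discarded on account of its lag.

## 5 Minimax Sample Complexity of Diffusion Transformer

**Theorem 2 (Sample Complexity from Memory Rank).** Let $P_0$ be any law satisfying (3), and train over the class of Theorem 1. Then

$$\mathbb E\,\mathrm{TV}(P_{t_0},\hat P)\lesssim\Lambda^3\sqrt{\frac{d(d+m)}n}+\inf_{Q\in\mathcal G_m}\sqrt{\mathrm{KL}(P_{t_0}\|Q_{t_0})}.$$

The second term vanishes if $P_0\in\mathcal G_m$. For the dense class, the bound holds with first term $\Lambda^4(d+m)/\sqrt n$.

All results of this section are proved in Appendix C. We first specialize to the data model of [6], without its restriction on $\ell$.

**Corollary 1 (Every Bandwidth).** Let $P_0=\mathsf N(\mu,\Gamma\otimes\Sigma)$ satisfy (1) and Assumption 1, with $C^{-1}I\preceq\Sigma\preceq CI$ and $\|\mu\|_\infty\le C$. Take $\Xi$ to be a large constant multiple of $\max\{n,Nd,1/t_0,\max_i\|e_i\|\}$. Put

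$$r=\min\Big\{(C\Lambda)^{d_e+1},\ \big\lceil(C\ell\Lambda)^{1/\nu}/c\big\rceil\Big\},$$

and train with $m=\min\{\lfloor dr\rfloor,Nd-1\}$. Then

$$\mathbb E\,\mathrm{TV}(P_{t_0},\hat P)\lesssim\Lambda^3d\sqrt{r/n},\qquad W_2(P_0,P_{t_0})\lesssim\sqrt{t_0Nd}.$$

The dense class gives $\Lambda^4dr/\sqrt n$. With $r=(C\Lambda)^{d_e+1}$, these bounds hold for all kernels in Proposition 1(b).

If $\Gamma\succeq\lambda I$ and $t_0=\lambda/(nNd)$, then $P_0$ can replace $P_{t_0}$ in the total variation bounds. For (1), one may take $\lambda=1/20$ when $\ell\le c^\nu$. For $\nu<2$ and any $\ell$, one may take $\lambda=c_\nu\min\{1,c^\nu/\ell\}$, where $c_\nu>0$ depends only on $\nu$.

For fixed $d_e$, the early-stopped error is therefore $\tilde O(d/\sqrt n)$ uniformly in $\ell$. In the regime of (2), neither sparsity nor the cap is needed.

**Proposition 2 (Dense Uncapped Networks).** In Corollary 1, suppose $\ell\le c^\nu$ and take $t_0=1/(20nNd)$. There is a dense class with $\phi=\mathrm{ReLU}$, $D=O(d\Lambda^2)$, $L=O(\log\Lambda)$ and $M=O(\Lambda^4)$ whose empirical risk minimizer satisfies

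$$\mathbb E\,\mathrm{TV}(P_0,\hat P)\le d\,\Lambda^{O(1)}/\sqrt n.$$

Up to logarithms, the sample complexity for error $\varepsilon$ falls from $\ell^{1/\nu}\kappa_{t_0}^2Nd^3/\varepsilon^2$ to $d^2/\varepsilon^2$. The next theorem shows that only logarithmic factors remain to be gained.

**Theorem 3 (Lower Bounds).** Consider estimating $P_0$ in expected total variation from $n$ sequences.

(a) Over centered laws in $\mathcal G_m$ with $\frac12I\preceq K\preceq2I$, the minimax risk is $\gtrsim\min\{1,\sqrt{d(d+m)/n}\}$. If $m\ge2$, it is also $\gtrsim\min\{1,\sqrt{(\log N)/n}\}$.

(b) For any known $\Gamma\succ0$, the minimax risk over $\mathsf N(0,\Gamma\otimes\Sigma)$ with $\frac12I\preceq\Sigma\preceq2I$ is $\gtrsim\min\{1,d/\sqrt n\}$.

On the class in (a), the choice $t_0=1/(nNd)$ gives $\mathrm{TV}(P_0,P_{t_0})\lesssim1/n$, by (9) below. Theorem 2 is thus optimal up to the factor $\Lambda^3$, and some logarithmic dependence on $N$ is unavoidable.

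## 6 Conclusion and Discussion

Up to logarithms, the frame dimension and the memory rank determine the minimax cost of learning a stationary Gaussian sequence. Diffusion transformers attain this cost with the standard denoising loss, even when correlations do not decay.

As in [6], we analyze exact empirical risk minimization and a continuous-time sampler. The architecture uses an upper bound on $m$. We have not optimized the powers of $\Lambda$, and at large bandwidth their exponent depends on $d_e$. Whether gradient-based training reaches the same rate remains open.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Let $\Phi_w$ be the principal submatrix of $\Phi$ on $w$ consecutive blocks. By stationarity, it does not depend on their location.

Let $A$ be the first block column of $\Phi^{-1}$, multiplied on the right by the inverse square root of its top block. Define $A'$ likewise from the last block column and its bottom block. The Schur complement formula gives

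$$\Phi^{-1}=\mathrm{diag}(0,\Phi_{N-1}^{-1})+AA^\top=\mathrm{diag}(\Phi_{N-1}^{-1},0)+A'A'^\top.$$

Hence $\|A\|,\|A'\|\le\Xi$, and

$$\Phi^{-1}-Z\Phi^{-1}Z^\top=AA^\top-ZA'A'^\top Z^\top.$$

Multiply by $Z^k$ on the left and $(Z^k)^\top$ on the right, and sum over $0\le k<N$. Since $Z^N=0$, the sum telescopes to (5).

Now index blocks from zero and let $\mathcal I=\{a,\dots,a+w-1\}$. Then

$$\Phi_wA_{\mathcal I}=(\Phi A)_{\mathcal I}-\Phi_{\mathcal I,<a}A_{<a}-\Phi_{\mathcal I,\ge a+w}A_{\ge a+w}.$$

The matrix $\Phi A$ is supported on block zero. So the first term always lies in the $d$-dimensional subspace supported on the first block of the window.

Let $H_w$ denote the off-diagonal blocks of $\Phi$, as in Definition 1. By stationarity, $\Phi_{\mathcal I,<a}$ consists of columns of $H_{N-w}$, and $\Phi_{\mathcal I,\ge a+w}$ consists of columns of $H_w^\top$. Each of the last two terms is therefore within $\eta\Xi$ of a subspace of dimension at most $m$ that does not depend on $a$.

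Multiplying by $\Phi_w^{-1}$, whose norm is at most $\Xi^2$, proves the claim for $A$. For $A'$, use the last block of the window in place of the first. ∎

### A.2 Proof of Lemma 2

We use the following consequence of [1, Theorem 1.1]. If $W\in\mathbb C^{k\times k}$, $\|W\|\le1$ and $0<\delta<1$, then there is $W'=V\,\mathrm{diag}(\lambda)V^{-1}$ with

$$\|W'-W\|\le\delta,\qquad \|V\|=1,\qquad \|V^{-1}\|\le9k^{3/2}/\delta.\tag{6}$$

If $N<6$, use singleton intervals with $F=I_d$ and $G=A_k$, padded by zeros. Otherwise let $q=\lfloor N/6\rfloor$. Since $N\le11q$, the lags split into at most 11 intervals of length at most $q$.

The window property of Lemma 1 is invariant under reversing the filter. An interval starting beyond $N/2$ starts before $N/2$ after reversal. It therefore suffices to treat an interval starting at $a\le N/2$, with its left endpoint designated.

Put $\theta=\Xi^{-28}$, $\rho=\theta^{1/q}$ and $w=2q$. For $0\le k\le q$, define the damped window

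$$\Omega_k=\big(\rho^{k+j}A_{a+k+j}\big)_{0\le j<w}.$$

It exists because $a+3q\le N$. Let the columns of $O$ be an orthonormal basis for the image, under $\mathrm{diag}(\rho^jI_d)$, of the subspace in Lemma 1. Let $U$ delete the first block and append a zero block. Since $2\eta\Xi^3\le\theta^2\Xi$ and $\rho^w=\theta^2$,

$$\|(I-OO^\top)\Omega_k\|\le\theta^2\Xi,\qquad \|\Omega_{k+1}-U\Omega_k\|\le\theta^2\Xi\quad(k<q).$$

The matrix $W=O^\top UO$ is a contraction, and these inequalities give

$$\|O^\top\Omega_{k+1}-WO^\top\Omega_k\|\le2\theta^2\Xi.$$

By induction, $\|\Omega_k-OW^kO^\top\Omega_0\|\le(2k+1)\theta^2\Xi$.

Apply (6) with $\delta=\theta^2$. Then $\|W'^k-W^k\|\le k\theta^2(1+\theta^2)^k\le3k\theta^2$, so

$$\|\Omega_k-OV\,\mathrm{diag}(\lambda)^kV^{-1}O^\top\Omega_0\|\le(5k+1)\theta^2\Xi.$$

The first block of $\Omega_k$ is $\rho^kA_{a+k}$. Take $F$ to be the first block row of $OV$, and set $z=\lambda/\rho$ and $G=V^{-1}O^\top\Omega_0$. Dividing by $\rho^k\ge\theta$ gives, for $k<q$,

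$$\|A_{a+k}-F\,\mathrm{diag}(z)^kG\|\le N\theta\Xi\le\Xi^{-26}.$$

Taking real parts does not increase the error. Finally, $\|F\|\le1$, $\|G\|\le9m'^{3/2}\Xi/\theta^2$, and $|z_j|^k\le3/\theta$ for $k\le q$. Pad with zeros if the subspace has dimension less than $m'$. ∎

### A.3 Proof of Proposition 1

(a) For $j\le w<i$, we have $K_{i-j}=(FW^{i-w-1})(W^{w-j}G)$. Thus $H_w$ factors through $\mathbb R^{m_0}$.

(b) Fix $w$ and put $\rho_i=\|e_i-e_w\|$. For $j\le w<i$, monotonicity of $f$ and the triangle inequality give

$$\max\{\rho_i,\rho_j\}\le\|e_i-e_j\|\le\rho_i+\rho_j,\qquad f(1)\le\max\{\rho_i,\rho_j\}\le Nf(1).$$

Group the pairs according to the dyadic interval $[\tau,2\tau)$ containing this maximum, starting from $\tau=f(1)$. There are $O(\Lambda)$ groups. Each is the disjoint union of two rectangles,

$$\{\tau\le\rho_i<2\tau\}\times\{\rho_j<2\tau\}\qquad\text{and}\qquad\{\rho_i<\tau\}\times\{\tau\le\rho_j<2\tau\}.$$

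On these rectangles, $\|e_i-e_j\|^2\in[\tau^2,16\tau^2]$. Expand $g$ about $9\tau^2$. By Cauchy's estimates, its first $J$ Taylor terms have error at most $9(8/9)^J$ on this interval.

The resulting polynomial has degree less than $2J$ in each coordinate of $e_i$. Its matrix on a rectangle therefore has rank at most $(2J)^{d_e}$. Sum over rectangles and take the Kronecker product with $\Sigma$. This approximates $H_w$ with rank $O(d\Lambda(2J)^{d_e})$ and error at most $9N\Xi^2(8/9)^J$. Some $J=O(\Lambda)$ makes the error at most $\eta$.

(c) Delete all lags above $J=\lceil(C\ell\Lambda)^{1/\nu}/c\rceil$. At most $J$ block rows of $H_w$ remain nonzero. The error is at most $N\Xi^2e^{-(cJ)^\nu/\ell}\le\eta$. ∎

## B Omitted Proofs in Section 4

We prove Theorem 1 in four steps.

### B.1 Interpolating between Noise Levels

For $a\in\mathbb Z$, let $u_a=(1+e^{-a/5})^{-1}$ and $I_a=[u_{a-1},u_{a+1}]$. Let $\chi_a$ be the piecewise linear hat function supported on $I_a$ with $\chi_a(u_a)=1$. These functions sum to one. Keep the $O(\Lambda)$ hats that do not vanish identically on $[\sigma_{t_0}^2,\sigma_T^2]$.

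Since $e^{2/5}<3/2$,

$$|u-u'|\le\tfrac12\min\{u',1-u'\}\qquad\text{for }u,u'\in I_a.\tag{7}$$

The retained intervals lie above $\Xi^{-2}$, and their grid spacings are at least $\Xi^{-O(1)}$.

Let $J=\lceil\log_2(2\Xi^5)\rceil$, so that $2^J\le\Xi^6$. Place $J$ equally spaced nodes $u_{ab}$ in $I_a$, including its endpoints. Their Lagrange polynomials $\pi_{ab}$ satisfy, on $I_a$,

$$\sum_b|\pi_{ab}(u)|\le\sum_{b=1}^J\frac{(J-1)^{J-1}}{(b-1)!\,(J-b)!}\le(2e)^{J-1}\le\Xi^{18}.$$

For an eigenvalue $\lambda\ge0$ of $K$, put $\varphi(u)=(1-u)\lambda+u$. Then

$$1-\varphi(u)\sum_b\frac{\pi_{ab}(u)}{\varphi(u_{ab})}=\prod_b\Big(1-\frac{\varphi(u)}{\varphi(u_{ab})}\Big).$$

Indeed, both sides have degree at most $J$ and agree at the nodes and at the root of $\varphi$. If $\varphi$ is constant, both sides vanish. By (7), each factor on the right has modulus at most $1/2$ on $I_a$. Interpolating $\Phi(u)^{-1}$ thus incurs error at most $2^{-J}\Xi^2\le\Xi^{-3}/2$.

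Let $\Psi_{ab}$ be the right side of (5) for $\Phi(u_{ab})$, with both filters replaced by their approximations from Lemma 2. We have $\|\mathcal C(A)\|\le\Xi^2$ and $\|\mathcal C(\tilde A)-\mathcal C(A)\|\le\Xi^{-25}$, and likewise for $A'$. Hence $\|\Psi_{ab}-\Phi(u_{ab})^{-1}\|\le6\Xi^{-23}$. Altogether, for $u\in[\sigma_{t_0}^2,\sigma_T^2]$,

$$\Big\|\sum_{a,b}\chi_a(u)\pi_{ab}(u)\Psi_{ab}-\Phi(u)^{-1}\Big\|\le\tfrac12\Xi^{-3}+6\Xi^{-5}\le\Xi^{-3}.\tag{8}$$

### B.2 Shifts and Convolutions by Attention

**Gated Shifts.** For an integer $x$ and $\omega\in[0,1]$,

$$\omega\mathbf 1\{x=0\}=\mathrm{ReLU}(\omega+x)-\mathrm{ReLU}(x)-\mathrm{ReLU}(\omega+x-1)+\mathrm{ReLU}(x-1).$$

Take $x=i-j-k$ with $|k|\le N$, and let $\omega=\omega_i$ be a coordinate of token $i$. Since each token contains $1$ and its index, every ReLU argument is a bilinear form in $y_i,y_j$ with $O(1)$ nonzero coefficients. Its magnitude is at most $2N+2$.

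Four heads therefore add $\omega_iWy_{i-k}$ to token $i$, for any prescribed matrix $W$. Out-of-range tokens count as zero. We call this operation a *gated shift*, and we call a group of token coordinates a *register*. A register is overwritten by also subtracting its old value, using $k=0$ and $\omega_i=1$.

**Convolutions.** Consider an interval from Lemma 2 that starts at $a$ and has length $q$. Put

$$g_q(x,y)=\sum_{k<q}x^ky^{q-1-k}.$$

To apply this interval's part of $\mathcal C(\tilde A)$, first multiply every frame by $G$. Next apply $Z^ag_q(x,y)$ to channel $j$. Here $(x,y)=(z_jZ,I)$ if the left endpoint is designated, and $(x,y)=(z_jI,Z)$ otherwise. Finally multiply by $F$ and take real parts.

The recurrences

$$g_1=1,\qquad g_{2k}=(x^k+y^k)g_k,\qquad g_{k+1}=yg_k+x^k$$

reach $g_q$ in at most $2\log_2q$ steps, using an input register and an accumulator. Each step needs $O(1)$ shifts with diagonal complex coefficients. The shift lengths are the same for all channels.

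Store complex numbers as pairs of reals and process the intervals in turn. Applying $\mathcal C(\tilde A)$ then takes $O(\Lambda)$ layers, $O(1)$ heads, width $O(m')$ and $O(dm'+m'\Lambda)$ nonzero weights. The transpose has the same cost, with $Z^\top$ in place of $Z$ and $(G^\top,F^\top)$ in place of $(F,G)$.

### B.3 Assembling the Network

Write $u=\sigma_t^2$. The network performs the following operations.

1. Compute $\mu_i$ in separate registers using Assumption 1. A gated shift then forms $\bar v_i=v_i-\alpha_t\mu_i$.
2. Compute all $\chi_a(u)$ in one feedforward layer, with three ReLUs per hat.
3. For each $a$ in turn, write $\chi_a(u)\bar v_i$ into the $J$ registers indexed by $(a,b)$.
4. Multiply register $(a,b)$ by the $J-1$ affine factors of $\pi_{ab}(u)$, one per layer. All registers share the two gates $u$ and $1$.
5. Apply $\Psi_{ab}$ to register $(a,b)$, in parallel over $(a,b)$. The shift lengths depend only on $N$, so all registers share the same heads.
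6. Write minus the sum of the registers into the output coordinates.

There are $O(\Lambda^2)$ pairs $(a,b)$. The depth is $O(\Lambda)$, the number of heads is $O(1)$, and the width is $O(m'\Lambda^2)$. The number of nonzero parameters is

$$O\big(d^2+d\Lambda^3+(dm'+m'\Lambda)\Lambda^2\big)=O(d(d+m)\Lambda^3).$$

All weights are at most $\Xi^{O(1)}$. So are all attention entries, including those of the constant-depth mean network. A suitable $B=\Xi^{O(1)}$ therefore makes the cap inactive.

### B.4 Bounding the Approximation Error

By (8), the output before projection is within $\Xi^{-3}\|\bar v\|$ of $\nabla\log q_t(v)$. Projection is 1-Lipschitz and moves a vector $y$ by at most $\|y\|^2/R$. Also $\|\nabla\log q_t(v)\|\le2\Xi\|\bar v\|$, since $\sigma_t^2\ge t_0/2$.

By (3), the $L^4(P_t)$ norm of $\|\bar v\|$ is at most $3\Xi$. Therefore

$$\mathbb E_{P_t}\|\tilde s-\nabla\log q_t\|^2\le18\,\Xi^{-4}+2(6\Xi^2)^4/R^2\le\Xi^{-2}.\qquad∎$$

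## C Omitted Proofs in Section 5

### C.1 An Exponential Moment of the Denoising Loss

A factor $Nd$ in (2) comes from bounding the range of the loss. The following lemma avoids that step. Let $P^s$ be the terminal law of (4) started from $P_T$.

**Lemma 3.** For every network $s$,

$$\mathbb E\exp\big(-\tfrac14[h(s;X_0)-h(s^*;X_0)]\big)\le\exp\big(-\tfrac12\mathrm{TV}(P_{t_0},P^s)^2\big).$$

*Proof.* By [21, Proposition 2],

$$\|s^*(v,t)\|\le\sigma_t^{-2}\big(3\|v\|+4\mathbb E\|X_0\|\big).$$

Thus $s$ and $s^*$ are continuous, locally Lipschitz in $v$, and of linear growth on $[t_0,T]$.

By time reversal [11], $Y_r=X_{T-r}$ solves (4) with score $s^*$. By Girsanov's theorem for drifts of linear growth [12, Section 3.5], the path law driven by $s$ from $P_T$ has density $e^\zeta$ with respect to the law of $Y$, where

$$\zeta=\int(s-s^*)\cdot\big(dY_r-(\tfrac12Y_r+s^*)\,dr\big)-\frac12\int\|s-s^*\|^2dr.$$

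Given $X_0=x$, time reversal shows that $Y$ solves (4) with score $s^x(v,t)=\sigma_t^{-2}(\alpha_tx-v)$. The stochastic integral is a limit in probability of Riemann sums, so it is unchanged when $X_0$ is added to the filtration. Its martingale part in the enlarged filtration is square integrable. Hence

$$\begin{aligned}\mathbb E[\zeta\mid X_0=x]&=\int_{t_0}^T\mathbb E\big[(s-s^*)\cdot(s^x-s^*)-\tfrac12\|s-s^*\|^2\,\big|\,X_0=x\big]dt\\&=-\tfrac12[h(s;x)-h(s^*;x)].\end{aligned}$$

By conditional Jensen, the left side of the lemma is at most $\mathbb Ee^{\zeta/2}$. This is the Hellinger affinity of the two path laws. The affinity of any two laws is at most $\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$. Passing to the terminal marginals can only decrease total variation. ∎

### C.2 Covering the Transformer Class

**Lemma 4.** Suppose $D,L,M,B,R,1/\delta\le\Xi^{O(1)}$. The class has a finite subset $\mathcal F$ with $\log|\mathcal F|\lesssim SL^2\Lambda$ such that every network $s$ has some $s'\in\mathcal F$ with

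$$\|s(v,t)-s'(v,t)\|\le\delta(1+\|v\|)\qquad\text{for all }v,t.$$

Without the cap, the same holds with $\log|\mathcal F|\lesssim S3^L\Lambda$.

*Proof.* For $\|v\|\ge2R/\delta$, the inequality is automatic. For smaller $v$, the input token matrix has norm at most $\Xi^{O(1)}$.

A capped attention matrix has norm at most $NB$. Each sublayer therefore multiplies $1+\|\mathbf Y\|_{\rm F}$ by at most $\Xi^{O(1)}$, and all hidden states have norm at most $\Xi^{O(L)}$. On this range, each sublayer is $\Xi^{O(L)}$-Lipschitz jointly in its input and weights. The output is consequently $\Xi^{O(L^2)}$-Lipschitz in the weights.

Round all weights toward zero on a grid of mesh $\Xi^{-O(L^2)}$. This preserves the constraints and changes the output by at most $\delta$. There are $\Xi^{O(S)}$ supports and $\Xi^{O(L^2)}$ values for each nonzero weight.

Without the cap, a block maps a norm bound $\tau\ge1$ to $\Xi^{O(1)}\tau^3$. At block $l$, the hidden norms and Lipschitz constants are then $\Xi^{O(3^l)}$. The product of these constants is $\Xi^{O(3^L)}$, and the same rounding applies. ∎

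### C.3 Proof of Theorem 2

Take $\delta=\Xi^{-C}$ with $C$ large. Let $s'\in\mathcal F$ approximate $\hat s$ as in Lemma 4.

**Estimation Error.** By Lemma 3 and independence, for each fixed $s\in\mathcal F$,

$$\mathbb E\exp\Big(\frac n2\mathrm{TV}(P_{t_0},P^s)^2-\frac14\sum_j[h(s;X^{(j)})-h(s^*;X^{(j)})]\Big)\le1.$$

Summing over $\mathcal F$ and applying Jensen's inequality gives

$$\mathbb E\,\mathrm{TV}(P_{t_0},P^{s'})^2\le\frac{2\log|\mathcal F|}n+\frac1{2n}\mathbb E\sum_j[h(s';X^{(j)})-h(s^*;X^{(j)})].$$

Whatever the value of $\hat s$,

$$|h(s';x)-h(\hat s;x)|\le\delta\int_{t_0}^T\mathbb E\big[(1+\|X_t\|)(2R+2\|s^x(X_t,t)\|)\,\big|\,X_0=x\big]dt.$$

Under $x\sim P_0$, the right side has mean at most $\delta\Xi^{O(1)}\le1/\Xi$.

Fix $Q\in\mathcal G_m$ and take $\tilde s$ from Theorem 1. The empirical loss of $\hat s$ is at most that of $\tilde s$. Since $s^*$ is the conditional mean of the denoising target,

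$$\begin{aligned}\mathbb E[h(\tilde s;X_0)-h(s^*;X_0)]&=\int_{t_0}^T\mathbb E_{P_t}\|\tilde s-s^*\|^2dt\\&\le2T\Xi^{-2}+4\,\mathrm{KL}(P_{t_0}\|Q_{t_0}).\end{aligned}$$

The last step uses Theorem 1 and the relative de Bruijn identity [24], which for this forward process reads

$$\mathrm{KL}(P_{t_0}\|Q_{t_0})-\mathrm{KL}(P_T\|Q_T)=\frac12\int_{t_0}^T\mathbb E_{P_t}\|\nabla\log p_t-\nabla\log q_t\|^2dt.$$

Since $T\le\Xi$, we obtain

$$\mathbb E\,\mathrm{TV}(P_{t_0},P^{s'})^2\le\frac{2\log|\mathcal F|}n+2\,\mathrm{KL}(P_{t_0}\|Q_{t_0})+\frac2\Xi.$$

**Returning to the Sampler.** For (4) started from $P_T$ with $\|s\|\le R$, variation of constants gives

$$(\mathbb E\|Y_r\|^2)^{1/2}\le e^{T/2}(2\Xi+2R+\sqrt{Nd})=\Xi^{O(1)}.$$

Girsanov's theorem and Pinsker's inequality then give $\mathrm{TV}(P^{\hat s},P^{s'})\le\delta\Xi^{O(1)}\le1/\Xi$.

By convexity of relative entropy,

$$\mathrm{KL}(P_T\|\mathsf N(0,I))\le\tfrac12\big(\alpha_T^2\Xi^2+Nd\,\alpha_T^4\big)\le\Xi^{-2}.$$

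Data processing and Pinsker's inequality give $\mathrm{TV}(P^{\hat s},\hat P)\le1/\Xi$.

Finally, Lemma 4 gives $\log|\mathcal F|\lesssim d(d+m)\Lambda^6$. The dense class has $O(D^2ML)$ parameters, so there $\log|\mathcal F|\lesssim(d+m)^2\Lambda^8$. The triangle inequality and an infimum over $Q$ finish the proof. ∎

### C.4 Proof of Corollary 1

We have $\mathbb E\|X_0\|^4\lesssim(Nd)^2$, so (3) holds. Proposition 1 and Theorem 2 give the total variation bounds. The forward coupling gives

$$W_2^2(P_0,P_{t_0})\le(1-\alpha_{t_0})^2\mathbb E\|X_0\|^2+\sigma_{t_0}^2Nd\lesssim t_0Nd.$$

**Removing Early Stopping.** Let $K\succeq\lambda I$ with $\lambda\le1$. Then

$$K^{-1/2}\Phi(\sigma_{t_0}^2)K^{-1/2}-I=\sigma_{t_0}^2(K^{-1}-I),$$

which has norm at most $t_0/\lambda$. The Gaussian relative entropy formula and Pinsker's inequality yield

$$\mathrm{TV}(P_0,P_{t_0})\lesssim t_0(\sqrt{Nd}+\|\mu\|)/\lambda.\tag{9}$$

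The bound is trivial if $t_0>\lambda/2$. Since $\Sigma\succeq C^{-1}I$, the stated choice of $t_0$ makes this error $O(1/n)$.

**Eigenvalues of $\Gamma$.** If $\ell\le c^\nu$, the lag-$k$ entry of $\Gamma$ satisfies $0\le\gamma_k\le e^{-k}$. Consider the symbol $1+2\sum_{k=1}^{N-1}\gamma_k\cos k\omega$.

If $\cos\omega\le-1/\sqrt2$, then $\cos2\omega\ge0$, and the first two summands total at least $-e^{-1}$. Otherwise they total at least $-e^{-1}/\sqrt2-e^{-2}$. Both bounds exceed $-0.396$, and $\sum_{k\ge3}e^{-k}<0.079$. The symbol therefore lies in $[1/20,3]$, and so does the spectrum of $\Gamma$. The same argument applies to every banded truncation of $\Gamma$.

For $\nu<2$, let $\xi$ be a positive $\nu/2$-stable variable, so that

$$e^{-x^{\nu/2}/\ell}=\mathbb E\exp(-x\xi\ell^{-2/\nu}).$$

This writes $\Gamma$ as a mixture of positive semidefinite Gaussian kernel matrices. Those with $\xi\ge\ell^{2/\nu}/c^2$ are at least $I/20$, by the preceding paragraph. The stable tail bound $\mathbb P(\xi\ge y)\ge c_\nu'\min\{1,y^{-\nu/2}\}$ gives the stated $\lambda$. ∎

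### C.5 Proof of Proposition 2

Let $\bar\Gamma$ keep the lags up to $J=\lceil C\Lambda\rceil$, so that $\|\Gamma-\bar\Gamma\|\le2e^{-J}$. By Appendix C.4, the spectra of $\Phi(u)$ and $(1-u)\bar\Gamma\otimes\Sigma+uI$ lie between two positive constants for all $u\in[0,1]$. A Neumann series gives

$$\Big\|\Phi(u)^{-1}-\sum_{a=0}^Ju^a\Psi_a\Big\|\le\Xi^{-3}.$$

Here each $\Psi_a$ is a polynomial of degree at most $J$ in $\bar\Gamma\otimes\Sigma$, with norm $e^{O(J)}$.

Each $\Psi_a$ has block bandwidth at most $J^2$. Its $(i,j)$ block depends only on $i-j$ unless $i$ is among the first or last $J^2$ indices. It is therefore a sum of $O(J^2)$ ordinary shifts and $O(J^4)$ shifts gated by boundary indicators $\mathbf 1\{i=i_0\}$. One feedforward layer computes these $O(J^2)$ indicators.

Compute $\bar v$ as in Appendix B.3. Gated shifts with $k=0$ compute $u,\dots,u^J$ by doubling in $O(\log J)$ layers. One more layer stores all $u^a\bar v$, and another outputs $-\sum_a\Psi_au^a\bar v$. This gives the stated $D,L,M$, with $B=\Xi^{O(1)}$ and $R=\Xi^8$.

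Appendix B.4 applies unchanged. By the uncapped part of Lemma 4,

$$\log|\mathcal F|\lesssim D^2ML\,3^L\Lambda=d^2\Lambda^{O(1)}.$$

Appendix C.3 and (9) now give the result. ∎

### C.6 Proof of Theorem 3

We use [5, Theorem 1.1]. For positive definite $\Sigma_1,\Sigma_2$,

$$\mathrm{TV}\big(\mathsf N(0,\Sigma_1),\mathsf N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\big\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_{\rm F}\big\}.$$

**A Testing Bound.** Let $J\ge4$ and $\varepsilon=\frac12\min\{1,\sqrt{(\log J)/n}\}$. Suppose symmetric matrices $E_1,\dots,E_J$ have Frobenius norms at most $\varepsilon$ and pairwise Frobenius distances at least $\varepsilon/4$.

The laws $\mathsf N(0,I+E_j)$ are then $\varepsilon/600$-separated in total variation. Each has relative entropy at most $\varepsilon^2/2$ from $\mathsf N(0,I)$. By Fano's inequality, any test based on $n$ samples errs with probability at least $3/8$ under some hypothesis. The minimax risk is thus $\gtrsim\varepsilon$.

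By a volume argument, every $k$-dimensional space of symmetric matrices contains such a family with $J=4^k$. Such a space gives risk $\gtrsim\min\{1,\sqrt{k/n}\}$.

**Part (a).** Use the symmetric block Toeplitz matrices supported on lags at most $q=\lfloor m/d\rfloor$. Their off-diagonal blocks $H_w$ have rank at most $qd\le m$, so all the resulting laws lie in the stated class. This space has dimension

$$d(d+1)/2+qd^2\ge d(d+m)/4.$$

For the logarithmic bound, we may assume $N\ge9$, since otherwise it follows from the first bound. For $1\le j<N/2$, the matrices

$$\Pi_j=\frac2N\big[\cos(2\pi j(a-b)/N)\big]_{a,b}$$

are mutually orthogonal Toeplitz projections of rank two. Apply the testing bound to $E_j=(\varepsilon/\sqrt2)\,\Pi_j\otimes\mathrm{diag}(1,0,\dots,0)$.

**Part (b).** Multiplying the data by the known matrix $\Gamma^{-1/2}\otimes I$ reduces the problem to $\Gamma=I$. Use the space $\{I_N\otimes E:E=E^\top\}$, which has dimension $d(d+1)/2$. ∎
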